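# Sharp Instability of Irregular Paths under Smooth Perturbations through Sawtooth Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

A path is $(\rho,\gamma)$-irregular if the Fourier transforms of its occupation measures decay with exponent $\rho$ in frequency and are $\gamma$-Hölder in time. Catellier and Gubinelli conjectured that this property survives the addition of a smooth function. We disprove the conjecture in every dimension and for every $\rho>1-\gamma$, and we find the exact loss: each non-constant $C^1$ function lowers the exponent of some irregular path from $\rho$ to $\rho-(1-\gamma)$. The proof adapts a device from generative networks, due to Perekrestenko, Müller and Bölcskei, in which the teeth of a sawtooth function are given individually prescribed distributions. The same device shows that the threshold $3/2$ for uniqueness in ODEs perturbed by an irregular path is optimal. It also shows that a linear drift can turn a path with Hölder-continuous local time into a path with purely singular occupation measure.

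## 1. Introduction

An ill-posed differential equation can become well-posed when a rapidly oscillating path is added to it (Davie, 2007). For the equation

$$x_t=x_0+\int_0^t b(x_r)\,dr+w_t-w_0,\qquad t\in[0,1],\tag{1}$$

Catellier & Gubinelli (2016) traced this effect to a deterministic property of $w$, which they called $\rho$-irregularity. It says that averaging along $w$ gains $\rho$ derivatives in the Fourier–Lebesgue scale $\mathcal FL^\alpha$. The same property is used for dispersive equations with modulation (Chouk & Gubinelli, 2015) and for conservation laws (Chouk & Gess, 2019).

A solution of (1) with bounded drift is the sum of $w$ and a Lipschitz function. One therefore needs to know how irregular such sums are. Catellier and Gubinelli conjectured that $w+\varphi$ has the same irregularity exponents as $w$ whenever $\varphi$ is smooth. They proved that a $\beta$-Hölder perturbation, $1/2\le\beta<1$, costs at most $1/(2\beta)$ in the exponent $\rho$. A corresponding half derivative appears in their uniqueness theorem, which for continuous drifts $b\in\mathcal FL^\alpha$ asks for $\alpha+\rho>3/2$. For a fixed drift and a typical fractional Brownian path, Girsanov's theorem removes this half derivative.

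Galeati & Gubinelli (2024) showed that irregular paths are prevalent in Hölder spaces, and they gave further perturbation bounds, again with a loss. The analogous question for local times goes back to Geman & Horowitz (1980; 1981). They proved that $w+\varphi$ has a local time if $\varphi$ is regular and the local time of $w$ is suitably differentiable in space.

For $d=1$ and $\rho\le1-\gamma$ the conjecture fails trivially, since $w_t=t$ is then $(\rho,\gamma)$-irregular. Its content lies in the range $\rho>1-\gamma$, where an irregular path is not Lipschitz on any interval and so is much rougher than $\varphi$. To our knowledge, no loss has been exhibited in this range. We prove that the losses in all three of the above problems are real.

- Every non-constant $C^1$ perturbation costs some path exactly $1-\gamma$ in the exponent $\rho$ (Theorem 2.2).
- For $0\le\alpha<1$, uniqueness in (1) holds for all $\rho$-irregular paths and all $b\in\mathcal FL^\alpha$ if and only if $\alpha+\rho\ge3/2$ (Theorem 5.1).
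- No spatial Hölder exponent below $1$ for the local time of $w$ guarantees that $w$ plus a linear function has a local time (Theorem 5.2).

The method comes from the theory of generative networks. Bailey & Telgarsky (2018) used the graph of a sawtooth function to spread one-dimensional noise over a square. Perekrestenko, Müller & Bölcskei (2020) reshaped the teeth by inverse distribution functions that change from one input cell to the next. This lets the graph approximate any two-dimensional histogram distribution. If the input is read as time, their construction prescribes the joint law of $(t,w_t)$, which determines the occupation measure of $w+\varphi$.

We use this idea in two steps. First we build explicit irregular paths that have sawtooth teeth at all small scales. They are linear images of a folded version of the curve of Peano (1890). Then we imprint a ripple of spatial frequency $N$ on the distribution of one tooth, and the opposite ripple on a nearby tooth. For $w$, the two ripples cancel exactly within time $1/N$. For $w+\varphi$, the perturbation shifts one ripple against the other by a fixed fraction of a wavelength, and the remainders add up over a time of order one.

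Our paths are designed for this purpose. The results concern what irregularity alone implies, and they do not affect the almost sure theorems for Gaussian processes.

### 1.1 Notation and Definitions

A path is a continuous map $[0,1]\to\mathbb R^d$. Intervals are closed and non-degenerate, and partitions ignore endpoints. We write $|J|$ for the length of $J$, $U(B)$ for the uniform distribution on a box $B$, and $\langle\xi\rangle=1+|\xi|$. The $\delta$-Hölder seminorm is $[F]_\delta$, and $\|F\|_{C^\delta}=\|F\|_\infty+[F]_\delta$.

A trigonometric polynomial is a finite sum $Q(x)=\sum_\eta q_\eta e^{i\eta x}$ with real frequencies $\eta$, and $\|Q\|=\sum_\eta|q_\eta|$. Positive constants $c,C$ may depend on the fixed data, but not on frequencies, intervals, or the stage of a construction.

**Definition 1.1.** The *occupation measure* $\mu^w_J$ of a path $w$ on an interval $J\subseteq[0,1]$ is the push-forward under $w$ of Lebesgue measure on $J$. Its density, if there is one, is the *local time* $L^w_J$. Its Fourier transform is

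$$\Phi^w_J(\xi)=\int_Je^{i\xi\cdot w_t}\,dt .$$

For $\rho>0$ and $\gamma\in(0,1)$, the path is *$(\rho,\gamma)$-irregular* if

$$|\Phi^w_J(\xi)|\le C\langle\xi\rangle^{-\rho}|J|^\gamma\qquad\text{for all }J\text{ and }\xi .$$

It is *$\rho$-irregular* if this holds for some $\gamma>1/2$.

**Definition 1.2.** For $\alpha\ge0$, the space $\mathcal FL^\alpha$ consists of the real vector fields $b(x)=\int e^{i\xi\cdot x}\hat b(\xi)\,d\xi$ on $\mathbb R^d$ with $\int\langle\xi\rangle^\alpha|\hat b(\xi)|\,d\xi<\infty$.

Such fields are bounded and continuous, so (1) has a solution by Peano's existence theorem.

We will often use the following consequence of integration by parts. For Lipschitz $G:J\to\mathbb C$,

$$\Big|\int_JG(t)\,e^{i\xi\cdot w_t}\,dt\Big|\le\Big(\|G\|_\infty+\int_J|G'|\Big)\sup_{J'\subseteq J}|\Phi^w_{J'}(\xi)| .\tag{2}$$

## 2. Sharp loss of irregularity

We begin with an upper bound on the loss. It is the Lipschitz case of the perturbation estimate of Catellier & Gubinelli (2016), with the dependence on $\gamma$ made explicit.

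**Theorem 2.1.** *If $w$ is $(\rho,\gamma)$-irregular and $\varphi$ is Lipschitz, then*

$$|\Phi^{w+\varphi}_J(\xi)|\le C\,(1+\operatorname{Lip}\varphi)\,\langle\xi\rangle^{-\rho+(1-\gamma)}|J|^\gamma ,$$

*where $C$ does not depend on $\varphi$.*

*Proof.* Split $J$ into $m=\lceil|J|\langle\xi\rangle\rceil\le2\langle\xi\rangle$ equal pieces. On each piece, $G=e^{i\xi\cdot\varphi}$ has total variation at most $\operatorname{Lip}\varphi$. By (2), the pieces together contribute at most $C(1+\operatorname{Lip}\varphi)\,m\,\langle\xi\rangle^{-\rho}(|J|/m)^\gamma$. ∎

Our main result says that no additional smoothness of $\varphi$ improves this bound. Its proof rests on Theorems 3.2 and 4.2 below.

**Theorem 2.2.** *Let $d\ge1$, $\gamma\in(0,1)$ and $\rho>1-\gamma$. Let $\varphi\in C^1([0,1];\mathbb R^d)$ be non-constant. There is a Hölder-continuous $(\rho,\gamma)$-irregular path $w$ such that*

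$$\limsup_{|\xi|\to\infty}\ |\xi|^{\rho-(1-\gamma)}\sup_J|\Phi^{w+\varphi}_J(\xi)|>0 .$$

*In particular, $w+\varphi$ is not $(\rho',\gamma')$-irregular for any $\rho'>\rho-(1-\gamma)$ and any $\gamma'$.*

*If $\gamma>1/2$, and either $d=1$ or $\rho\ge d$, then $w$ can be taken Hölder-continuous with exponent $(1-\gamma)/\rho$.*

*Proof.* Put $n=\lfloor\rho\rfloor+d$ and $\nu=n-d+1$, so that $\nu>\rho$. Choose $H>0$ with $H<1/n$ and $H\le(1-\gamma)/\rho$. By Theorem 3.2, the folded path $v$ with parameters $(n,H)$ is $H$-Hölder and $(\rho,\gamma)$-irregular.

Choose a unit vector $e$ and an interval $J_0$ on which $e\cdot\varphi'>0$. The number $a=\rho+\gamma-1$ satisfies

$$0<a\le\rho(1-H)<\nu(1-H),$$

so Theorem 4.2 applies. By its part (b), the resulting path $w$ is $(\rho,\gamma)$-irregular and is a bi-Lipschitz reparametrization of $v$. Hence $w$ is $H$-Hölder.

Let $J_k$ be the union of the intervals of part (a) that lie in $J_0$. Then $J_k$ is an interval, $|J_k|\ge|J_0|-2/N_k$, and

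$$|\Phi^{w+\varphi}_{J_k}(N_ke)|\ge cN_k^{-a}|J_k| .$$

This proves the first assertion.

For the last assertion we need $n<\rho/(1-\gamma)$. If $\rho\ge d$ and $\gamma>1/2$, then $n\le2\rho<\rho/(1-\gamma)$. If $d=1$ and $\rho<1$, then $n=1<\rho/(1-\gamma)$. ∎

**Remark 2.3.** No $(\rho,\gamma)$-irregular path has a Hölder exponent above $(1-\gamma)/\rho$ (Galeati & Gubinelli, 2024). Indeed, if $w$ is $H$-Hölder and $|\xi|=c|J|^{-H}$ with $c$ small, then $|J|/2\le|\Phi_J^w(\xi)|\le C|J|^{\gamma+\rho H}$. So the conjecture fails even among the most regular paths that its hypothesis allows.

## 3. Sawtooth functions and irregular paths

This section constructs the unperturbed paths. Let $g:[0,1]\to[0,1]$ be the sawtooth function

$$g(h)=\begin{cases}3h,&0\le h\le1/3,\\ 2-3h,&1/3\le h\le2/3,\\ 3h-2,&2/3\le h\le1 .\end{cases}$$

Fix an integer $n\ge d$ and a number $H\in(0,1/n)$, and put $\nu=n-d+1$.

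The construction proceeds in steps $k=1,2,\dots$, grouped into the blocks

$$\lfloor m/H\rfloor<k\le\lfloor(m+1)/H\rfloor,\qquad m=0,1,\dots$$

Each block has at least $n$ steps. For $1\le i\le n$, the $i$-th step of a block *cuts coordinate $i$*. All other steps are *folds*.

A triadic interval of level $k$ is an interval $[j3^{-k},(j+1)3^{-k}]\subseteq[0,1]$ with $j$ an integer. We define curves $u_k:[0,1]\to[0,1]^n$ such that, on each triadic interval $I$ of level $k$, the curve $u_k$ runs affinely along a diagonal of an axis-parallel box $B_I$.

Start with $u_0(r)=(r,\dots,r)$. On an interval $I$ of level $k-1$, write $u_{k-1}=p+(q-p)h$, where $h\in[0,1]$ is the affine coordinate on $I$. Define the coordinates of $u_k$ on $I$ by

$$u_k^i=\begin{cases}p_i+(q_i-p_i)\,h,&\text{if step }k\text{ cuts coordinate }i,\\ p_i+(q_i-p_i)\,g(h),&\text{otherwise.}\end{cases}$$

The values at the endpoints of $I$ do not change, so $u_k$ is continuous. After a cut, the boxes of the three thirds of $I$ trisect $B_I$. After a fold, all three equal $B_I$.

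Without folds this is Peano's curve, whose coordinates are independent random variables (Steinhaus, 1936). The next lemma shows that folds keep this property.

**Lemma 3.1.** *The curves $u_k$ converge uniformly to an $H$-Hölder curve $u$. For every triadic interval $I$, the sides of $B_I$ lie between $|I|^H/9$ and $3|I|^H$, and $\mu^u_I=|I|\,U(B_I)$.*

*Proof.* Let $I$ have level $k$, with $\lfloor m/H\rfloor\le k<\lfloor(m+1)/H\rfloor$. Each coordinate has been cut $m$ or $m+1$ times, and $|m-kH|<1$. This gives the side lengths.

The boxes are nested, so $u_k$ converges uniformly and $u(I)\subseteq B_I$. Two times at distance at most $3^{-k}$ lie in equal or adjacent intervals of level $k$. Hence $u$ is $H$-Hölder.

For both kinds of step, $|I|\,U(B_I)$ is the sum of the corresponding measures for the thirds of $I$. By induction it equals $\sum_{I'}|I'|\,U(B_{I'})$, summed over the intervals $I'\subseteq I$ of any higher level. The measures $|I'|\,U(B_{I'})$ and $\mu^u_{I'}$ have equal mass and are both supported in $B_{I'}$. Testing against a continuous function and letting the level tend to infinity gives the last claim. ∎

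Let $A$ be the $d\times n$ matrix with columns $A_j=(1,j,\dots,j^{d-1})^\top$. We call

$$v=Au$$

the *folded path* with parameters $(n,H)$. For $d=1$ it is the sum of the coordinates of $u$. Its local times on triadic intervals are box splines, and the Fourier estimate below is the usual one for these (de Boor et al., 1993).

**Theorem 3.2.** *The folded path $v$ is $H$-Hölder, and for $0\le\rho\le\nu$,*

$$|\Phi^v_J(\xi)|\le C\langle\xi\rangle^{-\rho}|J|^{1-\rho H}\qquad\text{for all }J\text{ and }\xi .\tag{3}$$

*Proof.* Any $d$ columns of $A$ form an invertible Vandermonde matrix. Hence there is $c>0$ such that, for every $\xi$, at least $\nu$ of the numbers $|A_j\cdot\xi|$ are at least $c|\xi|$. For triadic $I$, Lemma 3.1 gives

$$|\Phi_I^v(\xi)|\le|I|\prod_{j=1}^n\min\Big(1,\frac{18}{|I|^H|A_j\cdot\xi|}\Big)\le C|I|\,\big(1+|I|^H|\xi|\big)^{-\nu}\le C\langle\xi\rangle^{-\rho}|I|^{1-\rho H}.$$

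Up to a null set, an arbitrary interval $J$ is the union of its maximal triadic subintervals. There are at most four of these on each level. Since $\rho H\le nH<1$, their bounds form a convergent geometric series, which gives (3). ∎

By Remark 2.3, the relation between the three exponents in Theorem 3.2 is optimal. The almost sure and prevalence results of Catellier & Gubinelli (2016) and Galeati & Gubinelli (2024) approach this relation without attaining it.

We need one more property of $v$. Call a triadic interval $I$ of level $k$ a *tooth interval* if step $k+1$ is a fold. Its thirds are its *teeth*. Let $s_I$ be $+1$ on the first tooth, $0$ on the second, and $-1$ on the third. By Lemma 3.1 the three teeth have the same occupation measure, so

$$\int_Is_I(r)\,F(v_r)\,dr=0\qquad\text{for every continuous }F .\tag{4}$$

Any $l$ consecutive blocks contain more than $l/H-1$ steps, of which $ln$ are cuts. They therefore contain a fold once $l(1/H-n)\ge1$. It follows that there is a constant $\Lambda$ with the following property: every sufficiently short tooth interval $I$ is strictly contained in a tooth interval $\hat I$ with $|\hat I|\le\Lambda|I|$.

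## 4. Generating resonances with reshaped teeth

We now give the teeth different distributions. Perekrestenko et al. (2020) do this by applying an inverse distribution function to the output of the sawtooth. We apply it to the input, which works in every dimension and keeps the finer teeth available.

For a probability density $W>0$ on $[0,1]$ with distribution function $\tau$, the path $w=v\circ\tau^{-1}$ satisfies

$$\Phi^w_{\tau(J)}(\xi)=\int_Je^{i\xi\cdot v_r}\,W(r)\,dr .\tag{5}$$

Fix a unit vector $e$ and put $y=e\cdot v$. We will use weights of the form $1+s_IQ(y)$ on tooth intervals $I$. By (4), such a weight is invisible in (5) when $J$ contains $I$. Only the tooth intervals at the two ends of $J$ matter, and the next lemma controls them.

**Lemma 4.1.** *Let $v$ be $(\rho,\gamma)$-irregular and let $N\ge1$. Let $Q$ be a trigonometric polynomial with frequencies $N/2\le|\eta|\le2N$, and let $|J|\le2/N$. Then*

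$$\Big|\int_Je^{i\xi\cdot v}Q(y)\,dr\Big|\le C\|Q\|\,\langle\xi\rangle^{-\rho}|J|^\gamma\cdot\begin{cases}N^{\rho+\gamma-1},&N/4\le|\xi|\le4N,\\ 1,&\text{otherwise.}\end{cases}$$

*Proof.* In the first case, the integral is at most $\|Q\|\,|J|\le\|Q\|\,|J|^\gamma(2/N)^{1-\gamma}$, and $\langle\xi\rangle\le5N$. In the second case, the integral equals $\sum_\eta q_\eta\Phi^v_J(\xi+\eta e)$, and $|\xi+\eta e|\ge|\xi|/2$ for every frequency $\eta$. ∎

We can now describe the construction. Let $v$ be a folded path, let $\varphi\in C^1$, and put $\psi=e\cdot\varphi$. Assume that $\psi'\ge c_0>0$ on an interval $J_0$. Fix $K\ge1$ with $|\psi'|\le K$ on $[0,1]$. Fix $a$ with

$$0\le a<\nu(1-H).$$

Given frequencies $1\le N_1<N_2<\cdots$, put $\varepsilon_k=N_k^{-a}/2$.

Set $W_0=1$ and write $\tau_k(r)=\int_0^rW_k$. Let $\mathcal P_k$ be the family of maximal tooth intervals $I$ with

$$|\tau_{k-1}(I)|\le\frac1{KN_k}.$$

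Let $t_I$ be the left endpoint of $\tau_{k-1}(I)$, and define

$$W_k=W_{k-1}\cdot\Big(1+\varepsilon_k\,s_I\sin\big(N_k(y+\psi(t_I))\big)\Big)\qquad\text{on }I\in\mathcal P_k .\tag{6}$$

This is a variant of a Riesz product. The phase of each ripple is adjusted to the current value of the perturbation.

**Theorem 4.2.** *If $N_k$ increases sufficiently fast, then $\tau_k$ converges uniformly to an increasing homeomorphism $\tau$ of $[0,1]$. The path $w=v\circ\tau^{-1}$ has the following properties.*

*(a) For each $k$, the intervals $\tau(I)$, $I\in\mathcal P_k$, partition $[0,1]$ and have length at most $1/N_k$. Those contained in $J_0$ satisfy*

$$\operatorname{Re}\Phi^{w+\varphi}_{\tau(I)}(N_ke)\ge c\,N_k^{-a}\,|\tau(I)| .$$

*(b) If $v$ is $(\rho,\gamma)$-irregular and $a=\rho+\gamma-1>0$, then $\tau$ is bi-Lipschitz and $w$ is $(\rho,\gamma)$-irregular.*

*(c) If $a=0$, $\nu\ge d+2$ and $0<\delta<1-(d+2)H$, then $w$ has local times, and $t\mapsto L^w_{[0,t]}$ is continuous with values in $C^\delta(\mathbb R^d)$.*

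The proof is given in Section 7.1.

## 5. Differential equations and local times

The loss in Theorem 2.2 can be caused by the solution of (1) itself. This determines the exact threshold for uniqueness.

**Theorem 5.1.** *Let $d\ge1$, $\gamma\in(1/2,1)$, $\rho>0$ and $0\le\alpha<1$.*

*(a) If $\alpha+\rho\ge2-\gamma$, then (1) has exactly one solution for every $(\rho,\gamma)$-irregular $w$, every $b\in\mathcal FL^\alpha$ and every $x_0$.*

*(b) If $\alpha+\rho<2-\gamma$, there are a Hölder-continuous $(\rho,\gamma)$-irregular path $w$, a compactly supported $b\in\mathcal FL^\alpha$ and a point $x_0$ for which (1) has two distinct solutions.*

*Consequently, uniqueness holds for all $\rho$-irregular $w$ and all $b\in\mathcal FL^\alpha$ if and only if $\alpha+\rho\ge3/2$.*

Part (a) is essentially the theorem of Catellier & Gubinelli (2016), and part (b) is new. Both are proved in Section 7.2. The last assertion follows by taking $\gamma$ close to $1/2$ in (b). For $\alpha\ge1$ the drift is Lipschitz, so uniqueness holds for every path.

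We turn to local times. Here part (a) is a form of the theorem of Geman & Horowitz (1981), and part (b) shows that it is sharp on the Hölder scale.

**Theorem 5.2.** *Let $d\ge1$ and $\varphi\in C^1([0,1];\mathbb R^d)$.*

*(a) If the local times $L^w_{[0,t]}$ exist and are Lipschitz uniformly in $t$, then $w+\varphi$ has a bounded local time.*

*(b) Suppose that $e\cdot\varphi'>0$ on $[0,1]$ for some unit vector $e$, as for $\varphi_t=te$. For every $\delta\in(0,1)$ there is a path $w$ such that $t\mapsto L^w_{[0,t]}$ is continuous with values in $C^\delta(\mathbb R^d)$, while $\mu^{w+\varphi}_{[0,1]}$ is purely singular.*

*Proof.* (a) For $F\in C_c^\infty(\mathbb R^d)$ we have

$$F(w_t+\varphi_t)=F(w_t+\varphi_1)-\int_t^1\varphi'_r\cdot\nabla F(w_t+\varphi_r)\,dr .$$

Integrating in $t$, and then by parts in space, gives

$$\int F\,d\mu^{w+\varphi}_{[0,1]}=\int F(x+\varphi_1)L^w_{[0,1]}(x)\,dx+\int_0^1\!\!\int F(x+\varphi_r)\,\varphi_r'\cdot\nabla L^w_{[0,r]}(x)\,dx\,dr .$$

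The right side is at most $C\|F\|_{L^1}$ in absolute value, which proves the claim.

(b) Take $n=2d+1$, so that $\nu=d+2$. Take $H<1/n$ so small that $\delta<1-(d+2)H$. Apply Theorem 4.2 with $a=0$ and $J_0=[0,1]$. Part (c) of that theorem gives the regularity of the local time. Part (a) gives

$$\liminf_{k\to\infty}\int_E\cos\big(N_k\,e\cdot(w_t+\varphi_t)\big)\,dt\ge c|E|$$

for every interval $E$. The integrands are bounded, so approximation by finite unions of intervals extends this inequality to all Borel sets $E$.

Choose a Borel set $S$ such that the restriction of $\mu^{w+\varphi}_{[0,1]}$ to $S$ is its absolutely continuous part. For $E=(w+\varphi)^{-1}(S)$, the integrals tend to zero by the Riemann–Lebesgue lemma. Hence $|E|=0$, and the absolutely continuous part vanishes. ∎

## 6. Conclusion

Irregularity controls the occupation measures of a path only after integration in time. It therefore permits large ripples, provided they cancel quickly. Reshaping the teeth of a sawtooth produces such ripples with any prescribed phases, and a smooth perturbation can align them. This gives the exact loss $1-\gamma$ in the perturbation problem, the exact uniqueness threshold $2-\gamma$, and the exact Hölder exponent needed for local times to persist.

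We have not determined the uniqueness threshold for distributional drifts, $\alpha<0$. In that case $x-w$ need not be Lipschitz, so the loss may be larger.

## 7. Omitted proofs

Both proofs use the identity

$$\cos(\zeta+\omega)\sin\zeta=\tfrac12\sin(2\zeta+\omega)-\tfrac12\sin\omega\tag{7}$$

and the fact that the derivative of the sine exceeds $1/2$ on $[0,1]$.

### 7.1 Proof of Theorem 4.2

We choose the $N_k$ one after another, always with $N_k\ge17N_{k-1}$. Each requirement below holds once $N_k$ is large in terms of the earlier choices. Constants $C_k$ may depend on $k$ and on those choices, but not on $N_k$.

*Step 1: the partitions.* We maintain two properties by induction.

- The weight satisfies $2^{-k}\le W_k\le2^k$.
- On each tooth of each interval of $\mathcal P_k$, we have $W_k=P(y)$ for a trigonometric polynomial $P$. Its frequencies are at most $N_1+\dots+N_k$ in absolute value, and $\|P\|\le\prod_{j\le k}(1+\varepsilon_j)$.

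Assume these properties for $k-1$, with $P=1$ when $k=1$. All sufficiently short tooth intervals satisfy the inequality defining $\mathcal P_k$. Hence $\mathcal P_k$ is a finite partition of $[0,1]$, and its members satisfy

$$|I|\le2^k/N_k .\tag{8}$$

For large $N_k$ and each $I\in\mathcal P_k$, the interval $\hat I$ lies in a single tooth of an interval of $\mathcal P_{k-1}$ (a condition that is void for $k=1$). By uniform continuity, we may also assume that $W_{k-1}$ varies by a factor of at most $2$ on $\hat I$. Maximality of $I$ gives $|\tau_{k-1}(\hat I)|>1/(KN_k)$. Thus $\ell_I=|\tau_{k-1}(I)|$ satisfies

$$\frac1{2\Lambda KN_k}\le\ell_I\le\frac1{KN_k}.\tag{9}$$

On $I$, the weight $W_{k-1}$ is a single trigonometric polynomial in $y$. So (6) yields the two properties for $k$. It also shows that

$$W_k-W_{k-1}=s_I\,Q_I(y)\ \text{ on }I,\qquad\|Q_I\|\le\varepsilon_k\prod_{j<k}(1+\varepsilon_j),\tag{10}$$

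where $Q_I$ has frequencies $N_k/2\le|\eta|\le2N_k$.

By (4) and (10), $\int_IW_k=\int_IW_{k-1}$ for all $I\in\mathcal P_k$. Later partitions refine $\mathcal P_k$, so $\tau_j(I)=\tau_{k-1}(I)$ for all $j\ge k$. Hence $\|\tau_j-\tau_{k-1}\|_\infty\le1/N_k$, and $\tau_k$ converges uniformly to a continuous non-decreasing map $\tau$ with

$$\tau(I)=\tau_{k-1}(I)\qquad\text{for }I\in\mathcal P_k .\tag{11}$$

Every interval contains a member of some $\mathcal P_k$, so $\tau$ is strictly increasing. On every interval, the measures $W_k\,dr$ converge weakly to $d\tau$.

*Step 2: proof of (a).* The first assertion follows from (9) and (11). Fix $I\in\mathcal P_k$ with $\tau(I)\subseteq J_0$, and write $N=N_k$ and $W_{k-1}=P(y)$ on $I$. Put

$$\zeta=N\big(y+\psi(t_I)\big),\qquad\omega=N\big(\psi\circ\tau_k-\psi(t_I)\big).$$

By (9), $\omega$ increases on $I$ and takes values in $[0,1]$. We first estimate

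$$X_I=\int_I\cos\big(N(y+\psi\circ\tau_k)\big)\,W_k\,dr .$$

By (6) and (7),

$$X_I=\int_IP(y)\Big(\cos(\zeta+\omega)+\frac{\varepsilon_k}2s_I\sin(2\zeta+\omega)\Big)dr-\frac{\varepsilon_k}2\int_Is_I\,P(y)\sin\omega\,dr .\tag{12}$$

Consider the last term of (12). The teeth have equal occupation measures, so $P(y)\,dr$ gives each of them mass $\ell_I/3$. On the middle tooth $W_k=P(y)$. Hence $\omega$ increases across that tooth by at least $Nc_0\ell_I/3$, and $\sin\omega$ increases by at least half as much. The last term of (12), including its sign, is therefore at least

$$\frac{\varepsilon_k}2\cdot\frac{\ell_I}3\cdot\frac{Nc_0\ell_I}6\ge c_1\varepsilon_k\ell_I,\qquad c_1=\frac{c_0}{72\Lambda K}.$$

Now consider the first integral in (12). On each tooth, its integrand is a linear combination of functions $e^{i\eta y}e^{\pm i\omega}$ with $|\eta|\ge N/2$. The absolute values of the coefficients sum to at most $C_k$. We apply (2) with $G=e^{\pm i\omega}$, and (3) with exponent $\nu$. Together with (8) and (9), this bounds the integral in absolute value by

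$$C_kN^{-\nu}|I|^{1-\nu H}\le C_kN^{-\nu(1-H)}\ell_I .$$

Since $a<\nu(1-H)$, this is at most $c_1\varepsilon_k\ell_I/2$ for large $N_k$. Thus $X_I\ge c_1\varepsilon_k\ell_I/2$.

It remains to pass from $\tau_k$ to $\tau$. We have

$$\operatorname{Re}\Phi^{w+\varphi}_{\tau(I)}(Ne)=\int_I\cos\big(N(y+\psi\circ\tau)\big)\,d\tau .$$

By (11), $\tau$ and $\tau_k$ map each $I'\in\mathcal P_{k+1}$ onto the same interval. So the last integral differs from $X_I$ by at most

$$\ell_I\,N_k\max_{I'\in\mathcal P_{k+1}}\big(\operatorname{osc}_{I'}y+K\ell_{I'}\big).$$

By (8) and (9), this is at most $c_1\varepsilon_k\ell_I/4$ for large $N_{k+1}$. This proves (a) with $c=c_1/8$.

*Step 3: proof of (b).* Since $a>0$, we may require $\sum_k\varepsilon_k\le1/2$. Then $1/2\le W_k\le2$ for all $k$, so $\tau$ is bi-Lipschitz. Also $|I|\le2/N_k$ and $\|Q_I\|\le2\varepsilon_k$ for $I\in\mathcal P_k$. For any interval $J$, weak convergence gives

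$$\Phi^w_{\tau(J)}(\xi)=\Phi^v_J(\xi)+\sum_{k\ge1}D_k,\qquad D_k=\int_Je^{i\xi\cdot v}(W_k-W_{k-1})\,dr .$$

By (4) and (10), the members of $\mathcal P_k$ contained in $J$ contribute nothing to $D_k$. At most two other members overlap $J$. So $D_k$ is a sum of at most four integrals of the kind in Lemma 4.1, with $N=N_k$, over subintervals of $J$.

The condition $N_k/4\le|\xi|\le4N_k$ holds for at most one $k$, and $\varepsilon_kN_k^{\rho+\gamma-1}=1/2$. Therefore

$$\sum_k|D_k|\le C\Big(\frac12+\sum_k\varepsilon_k\Big)\langle\xi\rangle^{-\rho}|J|^\gamma .$$

As $|J|\le2|\tau(J)|$, the path $w$ is $(\rho,\gamma)$-irregular.

*Step 4: proof of (c).* Put $\delta'=1-(d+2)H$, so that $\delta'>\delta$. Fourier inversion and (3) with exponent $d+2$ show that $v$ has local times, with

$$\|L^v_J\|_{C^\delta}\le C\int\langle\xi\rangle\,|\Phi^v_J(\xi)|\,d\xi\le C|J|^{\delta'}.\tag{13}$$

Let $E_k(r)$ be the density of the push-forward under $v$ of the signed measure with density $W_k-W_{k-1}$ on $[0,r]$. By (4) and (10), $E_k(r)$ is a sum of at most two functions

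$$x\mapsto\pm Q_I(e\cdot x)\,L^v_J(x),\qquad J\subseteq I\in\mathcal P_k .$$

The first factor has $C^\delta$ norm at most $C2^kN_k^\delta$. By (8) and (13),

$$\sup_r\|E_k(r)\|_{C^\delta}\le C\,4^kN_k^{\delta-\delta'} .$$

This is summable if $N_k$ increases fast enough.

If $r<r'$ lie in the same tooth of $I$, then $E_k(r')-E_k(r)$ is zero or $\pm Q_I(e\cdot x)L^v_{[r,r']}(x)$. By (13), $E_k$ is therefore continuous with values in $C^\delta$. So the series $L^v_{[0,r]}+\sum_kE_k(r)$ converges uniformly to a continuous $C^\delta$-valued function of $r$. By weak convergence, its sum is the density of $\mu^w_{[0,\tau(r)]}$. ∎

### 7.2 Proof of Theorem 5.1

*Part (a).* We use the inequality of Young (1936). If $M$ and $z$ are $\gamma$-Hölder on $[s,t]$ with $\gamma>1/2$, then

$$\Big|\int_s^t(dM)\,z-(M_t-M_s)z_s\Big|\le C_\gamma[M]_\gamma[z]_\gamma|t-s|^{2\gamma}.$$

Let $x^1,x^2$ be two solutions with the same initial value. Their difference $z=x^1-x^2$ is Lipschitz. Let $b_R$ be the part of $b$ with frequencies $|\xi|\le R$. Then

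$$\int_s^t\big(b_R(x^1_r)-b_R(x^2_r)\big)dr=\int_s^t(dM^R)\,z,\qquad M^R_t=\int_0^1\!\!\int_0^tDb_R(x^2_r+hz_r)\,dr\,dh .$$

For $h\in[0,1]$, the path $x^2+hz$ is $w$ plus a function with Lipschitz constant at most $\|b\|_\infty$. Theorem 2.1 therefore gives

$$[M^R]_\gamma\le C\int\langle\xi\rangle^{2-\gamma-\rho}|\hat b(\xi)|\,d\xi\le C,$$

uniformly in $R$.

Apply Young's inequality and let $R\to\infty$. On any interval $[t_0,t_0+T]$ with $z_{t_0}=0$, we obtain $[z]_\gamma\le CT^\gamma[z]_\gamma$. So $z$ vanishes on this interval when $CT^\gamma<1$. Finitely many such intervals cover $[0,1]$.

*Part (b).* We reshape the teeth so that two solutions merge in finite time, and then we reverse time.

*Step 1: parameters.* Since $\alpha<1$, we may increase $\rho$ so that $1-\gamma<\rho<2-\gamma-\alpha$. Choose $\beta$ with $\alpha<\beta<2-\gamma-\rho$, and put

$$\kappa=2-\gamma-\rho-\beta .$$

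Both $\beta$ and $\kappa$ lie in $(0,1)$.

Choose $n$ with $\nu=n-d+1\ge1+6/\kappa$, which implies $\nu>\rho$. Choose an integer $\sigma>n$ with $\sigma\ge\rho/(1-\gamma)$. Let $v$ be the folded path with parameters $(n,1/\sigma)$, and put $y=e\cdot v$ for a unit vector $e$. By Theorem 3.2, $v$ is $(\rho,\gamma)$-irregular, and

$$|\Phi^v_J(\xi)|\le C\langle\xi\rangle^{-\nu}\qquad\text{for all }J\text{ and }\xi .\tag{14}$$

Put $\lambda=3^\sigma\ge9$, $N_k=\lambda^k/9$ and $\varepsilon_k=N_k^{1-\gamma-\rho}$. Step $k\sigma$ is a fold, so the triadic intervals of length $3^{1-k\sigma}=1/(3N_k)$ are tooth intervals. Define

$$f(x)=1+\sum_{j\ge j_0}N_j^{-\beta}\sin(N_jx),\qquad x\in\mathbb R,$$

with $j_0\ge1$ so large that $1/2\le f\le3/2$. This Weierstrass function is $\beta$-Hölder.

We will construct a weight $W$ with values in $[1/2,3/2]$, together with two solutions $\theta^1,\theta^2$ of

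$$\dot\theta(r)=W(r)\,f\big(\theta(r)+y_r\big).\tag{15}$$

Write $z=\theta^1-\theta^2$ and $m=(\theta^1+\theta^2)/2$. Then $|\dot z|\le3/2$ and $1/4\le\dot m\le9/4$.

*Step 2: one tooth interval.* Let $k\ge j_0$ be large and write $N=N_k$. Let $I$ be a triadic interval of length $1/(3N)$, with left endpoint $r_I$. Suppose that the solutions have been constructed up to $r_I$, and that

$$1/N_{k+1}<z(r_I)\le1/N_k .\tag{16}$$

On $I$, set

$$W=1-\varepsilon_k\,s_I\sin\zeta,\qquad\zeta=N\big(y+m(r_I)\big).$$

This weight is continuous on each tooth, so Peano's existence theorem continues both solutions across $I$. We choose any continuations.

On $I$ we have $|z|\le2/N$. Hölder continuity of $f$ then gives $|\dot z|\le CN^{-\beta}$, and so

$$|z-z(r_I)|\le CN^{-1-\beta}\qquad\text{on }I .\tag{17}$$

We claim that the increment $\Delta z$ of $z$ across $I$ satisfies

$$\Delta z\le-cN^{\kappa-1}|I| .\tag{18}$$

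By (15),

$$\Delta z=\sum_{j\ge j_0}2N_j^{-\beta}\int_I\sin(N_jz/2)\,\cos\big(N_j(y+m)\big)\,W\,dr .$$

For the terms with $N_j\le N^{\kappa/2}$ we use $|\sin(N_jz/2)|\le N_j/N$. Their sum is at most $CN^{\kappa/2-1}|I|$ in absolute value.

For the terms with $N_j>N^{\kappa/2}$, expand the integrand on each tooth. This gives a bounded number of functions $e^{i\eta y}G$ with bounded coefficients, where

$$G=\sin(N_jz/2)\,e^{\pm iN_jm},\qquad\eta\in\{\pm N_j,\ \pm N_j\pm N\}.$$

Either $|\eta|\ge N_j/2$, or $j=k$ and $\eta=0$. In the first case, (2) and (14) bound the integral by $CN_j^{1-\nu}$. These contributions sum to at most

$$CN^{-(\nu-1)\kappa/2}\le CN^{-3}\le CN^{-2}|I| .$$

By (7), the contributions with $\eta=0$ add up to

$$\varepsilon_kN^{-\beta}\int_Is_I\,\sin(Nz/2)\,\sin\omega\,dr,\qquad\omega=N\big(m-m(r_I)\big).\tag{19}$$

The function $\omega$ increases on $I$ and takes values in $[0,3/4]$. Across the middle tooth it increases by at least $1/36$. Hence

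$$\int_Is_I\sin\omega\,dr\le-|I|/216 .$$

By (17), $\sin(Nz/2)$ differs from its value at $r_I$ by at most $CN^{-\beta}$. By (16), that value is at least $\sin(1/(2\lambda))$. For large $k$, the quantity (19) is therefore at most

$$-c\,\varepsilon_kN^{-\beta}|I|=-cN^{\kappa-1}|I| .$$

It dominates the other two contributions, which proves (18).

*Step 3: merging.* Take $k_0$ large, and start with $\theta^1(0)=1/N_{k_0}$ and $\theta^2(0)=0$. In stage $k\ge k_0$, apply Step 2 on consecutive intervals of length $1/(3N_k)$. End the stage as soon as $z\le1/N_{k+1}$ at a right endpoint.

By (17), $z>1/N_{k+2}$ throughout stage $k$. By (18), condition (16) holds at each left endpoint, and the stage lasts at most $CN_k^{-\kappa}$. It ends at a multiple of $1/(3N_k)$, which is also a multiple of $1/(3N_{k+1})$. At that time (16) holds with $k+1$ in place of $k$, so the next stage can begin.

For large $k_0$, the total duration $r_*$ of all stages is less than $1$. The solutions are Lipschitz, so they extend to $r_*$, and $z(r_*)=0$. On $[r_*,1]$, put $W=1$ and continue both by the same solution of (15).

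*Step 4: the path and the drift.* By (4), $W$ has mean $1$ on each tooth interval used. So $\tau(r)=\int_0^rW$ is a bi-Lipschitz bijection of $[0,1]$, and $\tilde w=v\circ\tau^{-1}$ is Hölder-continuous.

Let $J$ be an interval. By (4) and (5), the difference $\Phi^{\tilde w}_{\tau(J)}(\xi)-\Phi^v_J(\xi)$ comes from at most two tooth intervals, namely those that overlap $J$ without being contained in it. It is thus a sum of at most four integrals as in Lemma 4.1. Each has $N=N_k$ and $\|Q\|=N_k^{1-\gamma-\rho}\le1$ for some $k$, and so each is at most $C\langle\xi\rangle^{-\rho}|J|^\gamma$. Hence $\tilde w$ is $(\rho,\gamma)$-irregular.

By (15), the two paths $\tilde x^i_t=\tilde w_t+\theta^i(\tau^{-1}(t))\,e$ solve (1) with path $\tilde w$ and drift $f(e\cdot x)\,e$. They differ at $t=0$ and agree at $t=1$.

Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on both trajectories, and set

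$$w_t=\tilde w_{1-t},\qquad x^i_t=\tilde x^i_{1-t},\qquad b(x)=-\chi(x)\,f(e\cdot x)\,e .$$

Time reversal preserves irregularity. The drift $b$ lies in $\mathcal FL^\alpha$ because $\sum_jN_j^{\alpha-\beta}<\infty$. Thus $x^1$ and $x^2$ are distinct solutions of (1) with the same initial value. ∎
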